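\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\define}{\coloneqq}
\newcommand{\NLS}{N_{\mathrm{LS}}}
\DeclareMathOperator{\EE}{\mathsf{E}}
\DeclareMathOperator{\PP}{\mathsf{P}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
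\DeclareMathOperator{\vrad}{vrad}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\sbjto}{subject\ to}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title[Matrix-vector complexity of Linear Inverse Problems]{The deterministic matrix-vector complexity of Linear Inverse Problems with an arbitrary gauge cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Large Linear Inverse Problems (LIP) are solved by methods that access the measurement map only through products with it and with its adjoint. For every convex gauge cost, we determine how many such products a deterministic method needs in the worst case over maps of operator norm at most one. Suppose that the unit sublevel set \( V \) of the cost has radius \( R \). Up to powers of \( \log (R/\delta) \) and an additive constant, the number of products needed for accuracy \( \delta \) is the least \( k \) such that the sequential fat-shattering dimension of \( V \) at scale \( \delta \sqrt{k} \) is at most \( k \). No factor depends on the ambient dimension, and no symmetry or smoothness of \( V \) is assumed. The same formula holds for least squares on \( V \). The upper bound rests on a new deflation theorem, which controls the shattering of a convex set at all coarser scales once a small subspace is projected out. Only products are counted, and the method is not claimed to be computationally efficient.
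\end{abstract}

\maketitle

\section{Introduction}

In a Linear Inverse Problem (LIP) one observes a possibly noisy image \( x \) of an unknown signal under a linear map \( \phi \), and wishes to reconstruct the signal. The measurements rarely determine it, so prior knowledge is supplied through a convex cost \( c \). Sparse vectors are recovered with the \( \ell_1 \)-norm, and matrices of low rank with the nuclear norm. In general, signals built from a few atoms are recovered with the gauge of the convex hull of the atoms \cite{CRPW}. All these cases lead to the problem
\begin{equation}
\label{eq:lip}
\begin{cases}
\begin{aligned}
& \minimize_{f \in \R^K} && c(f) \\
& \sbjto && \norm{x - \phi f} \leq \epsilon .
\end{aligned}
\end{cases}
\end{equation}

Sheriff and Chatterjee \cite{SC} treated \eqref{eq:lip} for an arbitrary gauge. They embedded it in the family
\begin{equation}
\label{eq:lip-delta}
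\begin{cases}
\begin{aligned}
& \minimize_{(\mathsf{c}, f) \in \R \times \R^K} && \mathsf{c} \\
& \sbjto && c(f) \leq \mathsf{c}, \quad \norm{x - \phi f} \leq \epsilon + \delta \mathsf{c},
\end{aligned}
\end{cases}
\end{equation}
and derived equivalent min-max problems. The resulting algorithms alternate products with \( \phi \) and its adjoint \( \phi^\dagger \) with operations on the known set \( V = \{ f : c(f) \leq 1 \} \). The comparison with other methods was left open in \cite{SC}, and a faster method was later given in \cite{SRM}. Behind both works lies the following question. \emph{For a given cost, how many products with \( \phi \) and \( \phi^\dagger \) does the best method need?}

Let \( \phi \) have operator norm at most one, and let \( V \) lie in the Euclidean unit ball. Accelerated gradient methods \cite{Nes} minimize \( \norm{x - \phi f}^2 \) over \( V \) to within \( \delta^2 \) with \( O(1/\delta) \) products. This cannot be improved when \( V \) is a Euclidean ball of large dimension \cite{Nem}.

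It has recently become clear that other costs allow polynomially fewer products. Karmarkar, O'Carroll and Sidford \cite{KOS} solve matrix games on a simplex with about \( \delta^{-2/3} \) products, under a weaker normalization of the matrix, and this matches the lower bounds of \cite{KS, WF}. Loginov et al.\ \cite{Log} show that the optimal order for quadratics on a high dimensional \( \ell_p \)-ball, \( 1 \leq p < 2 \), is \( \delta^{-2p/(p+2)} \). Smooth objectives on \( \ell_p \)-balls are treated in \cite{Log, MBGM}. The work closest to ours on general sets is that of Bullins, Guzm\'an, Mart\'inez-Rubio and Molina \cite{BGMM}, which concerns Lipschitz objectives. Their upper bound uses the sequential fat-shattering dimension, while the lower bound they compare it with uses the ordinary one. The two nearly agree on \( \ell_p \)-balls. To our knowledge, no earlier result identifies the complexity of \eqref{eq:lip}, or of constrained least squares, for an arbitrary \( V \).

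In this article we answer the question for deterministic methods and maps of bounded operator norm. Let \( d_\gamma (V) \) be the sequential fat-shattering dimension of \( V \) at scale \( \gamma \). For every \( V \), the number of products needed for accuracy \( \delta \) is
\[
\min \big\{ k \geq 1 \; : \; d_{\delta \sqrt{k}} (V) \leq k \big\} ,
\]
up to powers of \( \log (1/\delta) \) and an additive constant. The statement holds at each accuracy separately, with no regularity assumption on \( \gamma \mapsto d_\gamma (V) \), and it does not involve the dimension \( K \). We also show that it fails by a polynomial factor if the ordinary fat-shattering dimension is used instead.

The main difficulty lies in the upper bound. Arguments of the type used in \cite{BGMM} pay for the quantity \( \alpha \, d_\alpha (V) \) at every scale \( \alpha \) above the scale \( \gamma \) of interest. This can be much larger than \( \gamma \, d_\gamma (V) \), whereas the lower bound sees only the scale \( \gamma \). We prove that for a convex set the excess is always carried by a single subspace, of dimension about \( d_\gamma (V) \). A method can afford to apply \( \phi \) to a basis of that subspace, after which the subspace plays no further role.

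Section \ref{section:results} contains the model, the main results, the algorithm and some examples. Section \ref{section:proofs} develops the underlying convex geometry and gives the proofs.

\section{Formal problem statement and main results}
\label{section:results}

Let \( \HH_n \) be an \( n \)-dimensional real Hilbert space. We write \( \norm{\cdot} \) for Euclidean norms and for the associated operator norms, and \( P_E \) for the orthogonal projection onto a subspace \( E \). The Gaussian width of a bounded set \( S \) is \( w(S) \define \EE \sup_{s \in S} \ip{G}{s} \), where \( G \) is a standard Gaussian vector. The letter \( C \) denotes positive absolute constants, which may change from line to line.

\begin{assumption}
\label{assumption:cost}
The set \( V \subset \R^K \) is compact and convex, and contains the origin. Its radius \( R \define \max_{f \in V} \norm{f} \) is positive. The cost is the gauge \( c(f) \define \inf \{ \tau \geq 0 : f \in \tau V \} \).
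\end{assumption}

Every cost admitted in \cite{SC} is a power of such a gauge. Since \( c \) may take the value \( +\infty \), closed conic constraints such as non-negativity are included. Let \( C_0 (\phi, x, \epsilon) \in [0, +\infty] \) denote the optimal value of \eqref{eq:lip}.

\begin{definition}
A pair \( (\mathsf{c}, f) \) is a \emph{\( \delta \)-solution} of the LIP \eqref{eq:lip} if it is feasible for \eqref{eq:lip-delta} and \( \mathsf{c} \leq C_0 (\phi, x, \epsilon) \).
\end{definition}

A \emph{method} is given \( V \), \( \delta \), \( x \in \HH_n \) and \( \epsilon \). It learns about \( \phi : \R^K \to \HH_n \) only by asking for exact products \( \phi z \) or \( \phi^\dagger y \). Each query, and the output, is an arbitrary deterministic function of the data and of the earlier answers.

\begin{definition}
Let \( N(\delta) \) be the least number of products with which some method finds a \( \delta \)-solution for all \( n \), \( x \), \( \epsilon \) and all \( \phi \) with \( \norm{\phi} \leq 1 \). Let \( \NLS (\delta) \) be defined in the same way for the task of finding \( f \in V \) with
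\begin{equation}
\label{eq:ls}
\norm{x - \phi f}^2 \leq \min_{h \in V} \norm{x - \phi h}^2 + \delta^2 .
\end{equation}
\end{definition}

A known bound \( \norm{\phi} \leq L \) is handled by replacing \( \delta \) with \( \delta / L \).

\subsection{Shattering}
For a word \( \omega \in \{ \pm 1 \}^m \), let \( \omega^t \define (\omega_1, \ldots, \omega_{t-1}) \). The following notion is the sequential fat-shattering dimension of Rakhlin, Sridharan and Tewari \cite{RST}, specialized to linear functionals.

\begin{definition}
A \emph{tree} of depth \( m \) assigns to every word \( v \) of length less than \( m \) a \emph{test vector} \( g_v \in \R^K \), with \( \norm{g_v} \leq 1 \), and a threshold \( \theta_v \in \R \). A set \( S \subset \R^K \) \emph{\( \gamma \)-shatters} the tree if for every leaf \( \omega \in \{ \pm 1 \}^m \) there is a point \( s_\omega \in S \) with
\begin{equation}
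\label{eq:shatter}
\omega_t \big( \ip{g_{\omega^t}}{s_\omega} - \theta_{\omega^t} \big) \geq \gamma \quad \text{for } t = 1, \ldots, m .
\end{equation}
For non-empty \( S \), the largest depth \( m \geq 0 \) of such a tree is denoted by \( d_\gamma (S) \).
\end{definition}

The number \( d_\gamma (S) \) does not increase with \( \gamma \), nor under orthogonal projections of \( S \). The \emph{ordinary} fat-shattering dimension is obtained by allowing \( g_v \) and \( \theta_v \) to depend only on the length of \( v \). We record two elementary bounds.

\begin{lemma}
\label{lemma:elementary}
If \( S \) lies in the ball of radius \( R \) about the origin, then \( d_\gamma (S) \leq R^2/\gamma^2 \) and \( d_\gamma (S) \leq \sqrt{\pi/2} \; w(S)/\gamma \).
\end{lemma}

Our geometric result is the following.

\begin{theorem}[Deflation]
\label{theorem:deflation}
Let \( V \) satisfy Assumption \ref{assumption:cost}, let \( 0 < \gamma \leq R \), and let \( k \geq 1 \) be an integer with \( d_\gamma (V) \leq k \). Put \( \Lambda \define \log (e k R/\gamma) \). Then there is a subspace \( W \subset \R^K \) with \( \dim W \leq C k \Lambda^3 \) such that
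\begin{equation}
\label{eq:deflation}
d_\alpha (P_{W^\perp} V) \leq C \Lambda^8 \, \frac{k \gamma}{\alpha} \quad \text{for every } \alpha \geq \gamma .
\end{equation}
\end{theorem}

\begin{remark}
The subspace cannot be omitted. For a segment of length one we may take \( k \) of order \( \log (1/\gamma) \), and yet \( d_{1/2} = 1 \). Without the projection, \eqref{eq:deflation} would thus fail for small \( \gamma \).
\end{remark}

\subsection{The number of products}
Define
\begin{equation}
\label{eq:kappa}
\kappa (\delta) \define \min \big\{ k \in \{1, 2, \ldots\} \; : \; d_{\delta \sqrt{k}} (V) \leq k \big\} .
\end{equation}
By Lemma \ref{lemma:elementary},
\begin{equation}
\label{eq:kappa-bounds}
\kappa (\delta) \leq \lceil R/\delta \rceil \quad \text{and} \quad \kappa (\delta) \leq \big\lceil ( 2 w(V)/\delta )^{2/3} \big\rceil .
\end{equation}

\begin{theorem}
\label{theorem:main}
Let \( V \) satisfy Assumption \ref{assumption:cost} and let \( 0 < \delta \leq R/3 \).
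\begin{enumerate}[label = {\rm (\roman*)}, leftmargin = *]
\item Upper bounds:
\[
\NLS (\delta) \leq C \kappa (\delta) \log^8 (R/\delta) \quad \text{and} \quad N(\delta) \leq C \kappa (\delta) \log^9 (R/\delta) .
\]
\item Lower bounds: both \( \NLS (\delta) \) and \( N(\delta) \) are at least
\[
\frac{\kappa (\delta)}{C \log (R/\delta)} - 2 .
\]
This many products are needed even if it is promised that \( x \in \phi (V) \), and the method may output any \( f \in \R^K \) with \( \norm{x - \phi f} \leq \delta \).
\end{enumerate}
\end{theorem}

\begin{remark}
The task in the last sentence is much weaker than \eqref{eq:ls}, since it has no noise and no constraint on the output. Thus, for every cost, neither the noise nor the constraint changes the complexity by more than logarithmic factors.
\end{remark}

\begin{remark}
The theorem counts products only. The selection rule used below is obtained from a minimax argument, and we give no bound on the time needed to evaluate it. The lower bound is proved for deterministic methods only. We have not tried to optimize the powers of the logarithm.
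\end{remark}

\subsection{Algorithm}
A \emph{selection rule} of horizon \( m \) for a compact convex set \( S \) receives non-empty compact convex sets \( S \supset S_1 \supset \cdots \supset S_{m+1} \), one at a time. For \( t \leq m \) it chooses a point \( p_t \in S_t \) as a function of \( S_1, \ldots, S_t \). Its \emph{loss} is the supremum of \( \sum_{t=1}^m \dist (p_t, S_{t+1}) \) over all such sequences.

Algorithm \ref{algo:main} is a level method in the sense of \cite{LNN, Lan}. The selection of points from nested convex sets also drives the accelerated methods of \cite{Log, MBGM}, where the total movement of the points is controlled. Here only the distance to the next set matters, and it is measured modulo \( W \).

\begin{algorithm}[Least squares on \( V \)]
\label{algo:main}
The parameters are an accuracy \( \eta > 0 \), a subspace \( W \), and a selection rule of horizon \( m \) for \( \Pi V \), where \( \Pi \define P_{W^\perp} \).
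\begin{enumerate}[label = {\rm \arabic*.}, leftmargin = *]
\item Let \( P_0 \) be the projection onto \( \spn \{x\} \). Let \( \bar f \) minimize \( \norm{x - P_0 \phi f}^2 \) over \( V \), and let \( b \) be the minimum value.
\item Put \( \Gamma \define \norm{x - \phi \bar f}^2 - b \). If \( \Gamma \leq \eta^2 \), output \( \bar f \) and stop.
\item Start a \emph{phase} with \( Y_1 \define \spn \{ x, \phi \bar f \} + \phi (W) \). For \( t = 1, \ldots, m+1 \), do the following.
\begin{enumerate}[label = {\rm (\alph*)}, leftmargin = *]
\item With \( P_t \define P_{Y_t} \), form the set
\[
V_t \define \big\{ f \in V : \norm{x - P_t \phi f}^2 \leq b + \tfrac{\Gamma}{2}, \ \ \abs{\ip{u_s}{\phi f}} \leq \sqrt{\Gamma} \text{ for } s < t \big\} .
\]
If \( V_t \) is empty, replace \( b \) by \( b + \Gamma/2 \) and go to step 2.
\item If \( t = m+1 \), replace \( \bar f \) by a minimizer of \( \norm{x - \phi f} \) over \( \conv \{ f_1, \ldots, f_m \} \) and go to step 2.
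\item Obtain \( p_t \) by applying the rule to \( \Pi V_1, \ldots, \Pi V_t \), and choose \( f_t \in V_t \) with \( \Pi f_t = p_t \). Put \( \rho_t \define \norm{(I - P_t) \phi f_t} \).
\item If \( \rho_t = 0 \), replace \( \bar f \) by \( f_t \) and go to step 2. Otherwise put \( u_t \define (I - P_t) \phi f_t / \rho_t \) and \( Y_{t+1} \define Y_t + \spn \{ u_t \} \).
\end{enumerate}
\end{enumerate}
\end{algorithm}

The map \( P_t \phi \) is known once \( \phi^\dagger \) has been applied to a basis of \( Y_t \). The initialization therefore takes two products, and each phase takes at most \( 2 \dim W + 2m + 3 \).

\begin{proposition}
\label{proposition:algorithm}
Suppose that \( \norm{\phi} \leq 1 \), \( \eta \leq R/3 \), \( m \geq 64 \), and that the rule has loss at most \( \eta m^{3/2}/8 \). Then Algorithm \ref{algo:main} stops after at most \( C \log (R/\eta) \) phases, and its output satisfies \eqref{eq:ls} with \( \eta \) in place of \( \delta \).
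\end{proposition}

\subsection{Applications to standard problems}

\subsubsection*{Sparse recovery}
Let \( V \) be the unit ball of \( \ell_p \), with \( 1 \leq p < 2 \). By \cite[Theorem 8]{BGMM}, \( d_\gamma (V) \) is of order \( \gamma^{-p} \), up to logarithms, as long as \( \gamma^{-p} \leq K \). In high dimension, \eqref{eq:kappa} then gives \( \kappa (\delta) \approx \delta^{-2p/(p+2)} \). This is the exponent of \cite{Log}, and it equals \( 2/3 \) for Basis Pursuit Denoising.

\subsubsection*{Low rank recovery}
Let \( V \) be the nuclear norm ball of \( D \times D \) matrices, with the Frobenius inner product. Then \( R = 1 \) and \( w(V) \leq 2 \sqrt{D} \). Take matrix entries as test vectors. A matrix with \( j \leq D \) entries \( \pm \gamma \) in one row has nuclear norm \( \gamma \sqrt{j} \). A matrix with \( r \leq D \) full rows of such entries has nuclear norm at most \( \gamma r \sqrt{D} \). Together with \eqref{eq:kappa-bounds}, this shows that \( \kappa (\delta) \) is of order
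\[
\min \{ \delta^{-1}, \; D^{1/3} \delta^{-2/3} \} \quad \text{for } D^{-5/2} \leq \delta \leq 1/3 .
\]

\subsubsection*{Atoms supported on paths}
In the two examples above, ordinary shattering gives the same answer. This is not so in general. Let \( (e_v) \) be an orthonormal basis indexed by the words of length less than \( m \), and put
\begin{equation}
\label{eq:path-atoms}
s_\omega \define \frac{1}{\sqrt{m}} \sum_{t=1}^m \omega_t \, e_{\omega^t}, \qquad V \define \conv \big\{ \pm s_\omega : \omega \in \{ \pm 1 \}^m \big\} .
\end{equation}

\begin{proposition}
\label{proposition:paths}
For \( m \geq 3 \), the set \eqref{eq:path-atoms} has \( R = 1 \) and \( \kappa (1/m) = m \). If \( d_\gamma \) is replaced in \eqref{eq:kappa} by the ordinary fat-shattering dimension, the value at \( \delta = 1/m \) is at most \( C m^{2/3} \log^{1/3} m \).
\end{proposition}

For this norm, then, the accelerated gradient method is nearly optimal among deterministic methods at accuracy \( 1/m \). Ordinary shattering would predict the much smaller complexity of the \( \ell_1 \)-norm.

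\section{Theory, discussion, and proofs}
\label{section:proofs}

For a convex body \( B \), let \( \vrad (B) \) be the radius of the Euclidean ball of the same dimension and volume. We use three classical facts.
\begin{enumerate}[label = {\rm (F\arabic*)}, leftmargin = *]
\item If \( B \subset \R^D \) is a convex body and \( 1 \leq j \leq D \), then \( \vrad (B) \leq \max_{\dim E = j} \vrad (P_E B) \). This follows from Alexandrov's inequalities and Kubota's formula \cite{Sch}.
\item If \( B \subset \R^D \) is an origin-symmetric convex body, there is a positive definite map \( U \) with \( \det U = 1 \) and \( w(UB) \leq C \sqrt{D} \log (2D) \vrad (B) \). This is the reverse Urysohn inequality, which rests on work of Lewis, Figiel, Tomczak-Jaegermann and Pisier; see \cite[Chapter 6]{AGM}.
\item A bounded set \( S \) can be covered by at most \( \exp (C w(S)^2/r^2) \) balls of radius \( r \), and \( w(TS) \leq \norm{T} \, w(S) \) for every linear map \( T \). These follow from the Sudakov and Sudakov--Fernique inequalities \cite[Chapter 7]{Ver}.
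\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lemma:elementary}]
Let \( S \) \( \gamma \)-shatter a tree of depth \( m \). Sum \eqref{eq:shatter} over \( t \) and average over a uniform leaf \( \omega \). The thresholds average out, and we get \( m \gamma \leq R \, \EE \norm{\sum_t \omega_t g_{\omega^t}} \leq R \sqrt{m} \).

For the second bound, let \( h^\pm (z) \define \max \{ \ip{z}{s_\omega} : \omega_1 = \pm 1 \} \). Along the direction of the test vector at the root, \( h^+ - h^- \) increases at rate at least \( 2\gamma \). Conditioning on the other coordinates of \( G \) gives \( \EE \abs{h^+ (G) - h^- (G)} \geq 2 \gamma \sqrt{2/\pi} \). Hence
\[
\EE \max \{ h^+ (G), h^- (G) \} \geq \tfrac12 \big( \EE h^+ (G) + \EE h^- (G) \big) + \gamma \sqrt{2/\pi} .
\]
Induction on \( m \) gives \( w(S) \geq m \gamma \sqrt{2/\pi} \).
\end{proof}

\subsubsection*{Predictors}
A \emph{predictor} is a real function \( e (g_1, \ldots, g_t) \) of finite sequences of vectors of norm at most one. The next lemma is known \cite{Lit, BPS, RST}, and we include its short proof.

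\begin{lemma}
\label{lemma:predictors}
Let \( S \neq \emptyset \) lie in the ball of radius \( R \) about the origin, let \( 0 < \gamma \leq R \), and let \( T \geq 1 \). There is a family \( \mathcal{E} \) of at most \( (5TR/\gamma)^{d_\gamma (S)} \) predictors with the following property. For every \( s \in S \) and all \( g_1, \ldots, g_T \) of norm at most one, some \( e \in \mathcal{E} \) satisfies
\[
\abs{e (g_1, \ldots, g_t) - \ip{g_t}{s}} \leq 2 \gamma \quad \text{for } t = 1, \ldots, T .
\]
\end{lemma}

\begin{proof}
At most \( 4R/\gamma \) of the intervals \( [j \gamma, (j+1) \gamma[ \), \( j \in \mathbb{Z} \), meet \( [-R, R] \). Given a non-empty \( A \subset S \) and a vector \( g \), let \( A_j \) be the part of \( A \) on which \( \ip{g}{\cdot} \) lies in the \( j \)-th interval. Call \( j \) \emph{full} if \( A_j \neq \emptyset \) and \( d_\gamma (A_j) = d_\gamma (A) \). Two full indices differ by at most two, since otherwise their trees could be joined under a root with test vector \( g \). So there is a number \( \pi (A, g) \) within \( 2\gamma \) of every point of every full interval.

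Start with \( A = S \) and predict \( \pi (A, g_t) \) at time \( t \). Whenever the error exceeds \( 2\gamma \), replace \( A \) by the part \( A_j \) that contains \( s \), and output \( j \gamma \) instead. Each replacement lowers \( d_\gamma (A) \), so there are at most \( d_\gamma (S) \) of them. The outputs are determined by the vectors and by the list of pairs \( (t, j) \) at which replacements occur. Every such list defines a predictor, which outputs zero if \( A \) becomes empty. There are at most \( (1 + 4TR/\gamma)^{d_\gamma (S)} \) lists.
\end{proof}

\subsubsection*{The deflation theorem}
Suppose that deep trees at a coarse scale \( \alpha \) survive the removal of every small subspace. Averaging the leaves of about \( \alpha/\gamma \) such trees should produce a much deeper tree at scale \( \gamma \). The obstacle is that the test vectors of one tree also see the leaves of the others. The next two lemmas show that this interference can be made small by revealing a few bits about each leaf.

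Let \( V, \gamma, k, \Lambda \) be as in Theorem \ref{theorem:deflation}. Fix an integer \( n_0 \) with
\[
2 \leq n_0 \leq C k \Lambda \quad \text{and} \quad (5 n_0 R/\gamma)^k \leq 2^{n_0} .
\]
Applying Lemma \ref{lemma:predictors} to an orthonormal sequence of length \( n_0 \), we see that
\begin{equation}
\label{eq:cover}
P_E V \text{ is covered by } 2^{n_0} \text{ balls of radius } 2 \gamma \sqrt{n_0} \text{ whenever } \dim E = n_0 .
\end{equation}
The first lemma passes from volume to width, in the manner of Milman and Pisier \cite{MP}.

\begin{lemma}
\label{lemma:width}
Every subspace \( E \subset \R^K \) of dimension \( D \geq n_0 \) has a subspace \( E' \) with \( \dim E' > D/2 \) and
\[
w (P_{E'} V) \leq C \gamma \sqrt{n_0 D} \, \log^2 (2D) .
\]
\end{lemma}

\begin{proof}
Put \( \rho \define \gamma \sqrt{n_0} \) and \( B \define P_E (V - V) + \rho B_E \), where \( B_E \) is the unit ball of \( E \). By \eqref{eq:cover}, every \( n_0 \)-dimensional projection of \( B \) is covered by \( 4^{n_0} \) balls of radius \( 5\rho \). So (F1) gives \( \vrad (B) \leq 20 \rho \). By (F2), there is a positive definite \( U \) on \( E \) with
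\[
\det U = 1, \qquad w(UB) \leq a \rho \sqrt{D}, \qquad 1 \leq a \leq C \log (2D) .
\]

Let \( \mu_1 \geq \cdots \geq \mu_D \) be the eigenvalues of \( U \). Since \( \rho B_E \subset B \), we have
\[
\sqrt{2/\pi} \, \Big( \sum_i \mu_i^2 \Big)^{1/2} \leq \EE \norm{UG} \leq a \sqrt{D} .
\]
Let \( j \define \lfloor D/2 \rfloor \geq D/3 \). By the inequality of arithmetic and geometric means, \( \mu_1 \cdots \mu_j \leq (3a)^j \). Thus \( 1 \leq (3a)^j \mu_{j+1}^{D-j} \), and since \( j \leq D - j \) we get \( \mu_{j+1} \geq 1/(3a) \).

Let \( E' \) be spanned by the first \( j+1 \) eigenvectors, so that \( \norm{P_{E'} U^{-1}} \leq 3a \). By (F3),
\[
w (P_{E'} V) \leq w (P_{E'} B) \leq 3a \, w(UB) \leq 3 a^2 \rho \sqrt{D} . \qedhere
\]
\end{proof}

Let \( X \) be a random vector with finitely many values in \( V \), and let \( \mathcal{P} \) be a finite partition of \( V \). We write \( \EE [X \mid \mathcal{P}] \) for the conditional mean of \( X \) given the cell that contains it.

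\begin{lemma}
\label{lemma:conditioning}
Let \( X_1, \ldots, X_b \) be random vectors with finitely many values in \( V \), and let \( \lambda \geq \gamma^2 \). There are a partition \( \mathcal{P} \) of \( V \) and a subspace \( F \) with
\[
\log \abs{\mathcal{P}} \leq C n_0 \Lambda^6 \gamma^2/\lambda, \qquad \dim F < n_0,
\]
such that
\[
\frac1b \sum_{i=1}^b \EE \ip{g}{X_i - \EE [X_i \mid \mathcal{P}]}^2 \leq \lambda \norm{g}^2 \quad \text{for every } g \perp F .
\]
\end{lemma}

\begin{proof}
Denote the quadratic form on the left by \( Q_{\mathcal{P}} (g) \). Its trace is at most \( R^2 \), and it can only decrease when \( \mathcal{P} \) is refined. Fix an integer \( J \leq C \Lambda \) with \( (3/4)^J (J+1) R^2/\gamma^2 < 1 \), and put \( \lambda_0 \define \lambda/(J+1) \).

Start with the trivial partition. Let \( E_0 \) be spanned by the eigenvectors of the form whose eigenvalues exceed \( \lambda_0 \). Then \( \dim E_0 \leq (J+1) R^2/\gamma^2 \), and the form is at most \( \lambda_0 \norm{\cdot}^2 \) on \( E_0^\perp \).

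Suppose that \( E_j \subset E_0 \) has been constructed and has dimension \( D \geq n_0 \). Note that \( \log (2D) \leq C \Lambda \). Take \( E' \subset E_j \) from Lemma \ref{lemma:width}. By (F3), the set \( P_{E'} V \) is covered by at most
\[
\exp \big( C n_0 \gamma^2 \log^4 (2D)/\lambda_0 \big) \leq \exp \big( C n_0 \Lambda^5 \gamma^2/\lambda \big)
\]
balls of radius \( \frac12 \sqrt{\lambda_0 D} \). Refine the partition so that the projection of each cell lies in one of these balls. The restriction of the new form to \( E' \) has trace at most \( \lambda_0 D/4 \), so fewer than \( D/4 \) of its eigenvalues exceed \( \lambda_0 \). Hence the form is at most \( \lambda_0 \norm{\cdot}^2 \) on a subspace \( H_j \subset E' \) of dimension at least \( D/4 \). Let \( E_{j+1} \) be the orthogonal complement of \( H_j \) in \( E_j \).

Each step multiplies the dimension by at most \( 3/4 \). After at most \( J \) steps we reach a subspace of dimension less than \( n_0 \), which we take as \( F \). The final partition has the stated size. The space \( F^\perp \) is the orthogonal sum of at most \( J+1 \) subspaces \( E_0^\perp, H_0, H_1, \ldots \), and on each of them \( Q_{\mathcal{P}} \leq \lambda_0 \norm{\cdot}^2 \). The triangle inequality for \( Q_{\mathcal{P}}^{1/2} \) and the Cauchy--Schwarz inequality give \( Q_{\mathcal{P}} \leq (J+1) \lambda_0 \norm{\cdot}^2 \) on \( F^\perp \).
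\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:deflation}]
Let \( M \geq 2 \) be a power of two such that \( \alpha \define 4 M \gamma \leq R \). Define
\[
r \define \min \big\{ d_\alpha (P_{F^\perp} V) : \dim F \leq n_0 \log_2 M \big\} .
\]
Clearly \( r \leq k \). We shall prove that
\begin{equation}
\label{eq:one-scale}
r M \leq C k \Lambda^8 ,
\end{equation}
and for this we may assume \( r \geq 1 \). By the definition of \( r \), for every \( F \) with \( \dim F \leq n_0 \log_2 M \), the set \( V \) \( \alpha \)-shatters a tree of depth \( r \) whose test vectors are orthogonal to \( F \).

\textsf{Step 1: Choice of \( M \) trees.} Call a set of the form \( \{ a 2^j + 1, \ldots, (a+1) 2^j \} \subset \{ 1, \ldots, M \} \), with integers \( a, j \geq 0 \) and \( 2^j < M \), a \emph{block}. Each index lies in \( \log_2 M \) blocks. For each \( i \geq 1 \), the set \( \{ i+1, \ldots, M \} \) is the union of a family \( \mathcal{I}_i \) of at most \( \log_2 M \) disjoint blocks.

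We choose trees of depth \( r \), each \( \alpha \)-shattered by \( V \), in the order \( i = M, M-1, \ldots, 1 \). Let \( X_i \in V \) be the point attached to a uniformly random leaf of the \( i \)-th tree. As soon as all trees of a block \( I \) have been chosen, apply Lemma \ref{lemma:conditioning} to \( (X_j)_{j \in I} \) with
\[
\lambda \define \frac{\alpha^2}{32 M} = \frac{M \gamma^2}{2} .
\]
This gives a partition \( \mathcal{P}_I \) and a subspace \( F_I \). Choose the \( i \)-th tree so that its test vectors are orthogonal to \( F_I \) for all \( I \in \mathcal{I}_i \). This is possible because these subspaces have total dimension at most \( n_0 \log_2 M \).

Let \( \mathcal{Q}_j \) be the common refinement of the partitions \( \mathcal{P}_I \) with \( j \in I \). Then
\begin{equation}
\label{eq:cells}
\sum_{j=1}^M \log \abs{\mathcal{Q}_j} \leq M \log_2 M \cdot \frac{C n_0 \Lambda^6}{M} \leq C k \Lambda^8 .
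\end{equation}

\textsf{Step 2: The interference is small.} Let the \( M \) random leaves be independent. For a test vector \( g \) of the \( i \)-th tree, put
\[
\xi_i (g) \define \sum_{j > i} \ip{g}{X_j - \EE [X_j \mid \mathcal{Q}_j]} .
\]
The terms are independent and have mean zero. Grouping them by the blocks of \( \mathcal{I}_i \) gives \( \EE \xi_i (g)^2 \leq \sum_{I \in \mathcal{I}_i} \abs{I} \lambda \leq M \lambda \). By Chebyshev's inequality,
\begin{equation}
\label{eq:interference}
\PP \big( \abs{\xi_i (g)} \geq \alpha/2 \big) \leq 1/8 .
\end{equation}
This remains true if \( g \) is a function of the \( i \)-th leaf, since that leaf is independent of the later ones.

\textsf{Step 3: Guessing the signs.} Read the signs of the first leaf, then those of the second, and so on. This is a sequence of \( T \define rM \) independent fair signs. Each sign comes with a test vector and a threshold, both determined by the earlier signs. Let \( \mathcal{E} \) be the family given by Lemma \ref{lemma:predictors} for \( V \), \( \gamma \) and \( T \). Since \( T \leq kR/\gamma \), we have \( \log \abs{\mathcal{E}} \leq C k \Lambda \).

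Fix \( e \in \mathcal{E} \) and cells \( A_j \in \mathcal{Q}_j \) with \( \PP (X_j \in A_j) > 0 \). Consider a sign of the \( i \)-th leaf, with test vector \( g \) and threshold \( \theta \). Let \( y \) be the value of \( e \) on the sequence of test vectors up to and including \( g \). We guess that this sign is \( +1 \) if
\begin{equation}
\label{eq:guess}
M y - \sum_{j < i} \ip{g}{X_j} - \sum_{j > i} \ip{g}{\EE [X_j \mid X_j \in A_j]} - \theta
\end{equation}
is positive, and \( -1 \) otherwise. For fixed \( (e, A_1, \ldots, A_M) \), each guess depends only on the earlier signs. The number of wrong guesses is therefore binomial with parameters \( T \) and \( 1/2 \). By Hoeffding's inequality, it is at most \( T/4 \) with probability at most \( \exp (-T/8) \).

On the other hand, \( \bar X \define \frac1M \sum_j X_j \) lies in \( V \) by convexity. For every outcome, some \( e \in \mathcal{E} \) predicts \( \ip{g}{\bar X} \) to within \( 2\gamma \) along the whole sequence. Take this \( e \), and let \( A_j \) be the cell that contains \( X_j \). Then \eqref{eq:guess} differs from \( \ip{g}{X_i} - \theta + \xi_i (g) \) by at most \( 2 M \gamma = \alpha/2 \). The tree is \( \alpha \)-shattered, so the guess is right whenever \( \abs{\xi_i (g)} < \alpha/2 \). By \eqref{eq:interference} and Markov's inequality, with probability at least \( 1/2 \) at most \( T/4 \) of these guesses are wrong. The union bound now gives
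\[
\frac12 \leq \abs{\mathcal{E}} \, \prod_{j=1}^M \abs{\mathcal{Q}_j} \; \exp (-T/8) .
\]
Together with \eqref{eq:cells}, this proves \eqref{eq:one-scale}.

\textsf{Step 4: All scales.} For each of the at most \( C \Lambda \) admissible values of \( M \), take a subspace attaining the minimum in the definition of \( r \). Let \( W \) be their sum. Then \( \dim W \leq C n_0 \Lambda^2 \leq C k \Lambda^3 \), and \eqref{eq:one-scale} gives \eqref{eq:deflation} at the scales \( 4 M \gamma \). By monotonicity, \eqref{eq:deflation} holds for all \( \alpha \in [8\gamma, R] \) with twice the constant. For \( \gamma \leq \alpha < 8\gamma \) its left side is at most \( k \), and for \( \alpha > R \) it is zero.
\end{proof}

\subsubsection*{Selection from nested sets}
The next lemma adapts to our loss the minimax argument by which \cite{BGMM} bound their max-regret.

\begin{lemma}
\label{lemma:selection}
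Let \( S \) be a non-empty compact convex set in the ball of radius \( R \) about the origin. Let \( 0 < \gamma \leq \min \{ R, A \} \), and suppose that \( d_\alpha (S) \leq A/\alpha \) for all \( \alpha \geq \gamma \). Then for every \( m \) there is a selection rule of horizon \( m \) for \( S \) with loss at most
\begin{equation}
\label{eq:loss}
8 m \gamma + C A \log^2 (10 m R/\gamma) .
\end{equation}
\end{lemma}

\begin{proof}
The rules form a product of compact convex sets, with one factor for each initial segment \( (S_1, \ldots, S_t) \). For a fixed sequence, \( \sum_t \dist (p_t, S_{t+1}) \) is a continuous convex function of the rule. By Tychonoff's theorem, it suffices to achieve \eqref{eq:loss} on each finite family of sequences. By the minimax theorem, it then suffices to achieve it in expectation, for each probability distribution on such a family.

Fix such a distribution. Let \( s^* \in S_{m+1} \) be a function of the random sequence, and select
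\[
p_t \define \EE [s^* \mid S_1, \ldots, S_t] \in S_t .
\]
Let \( q_t \) be the point of \( S_{t+1} \) nearest to \( p_t \). Let \( g_t \) be the unit vector along \( q_t - p_t \), or zero if \( q_t = p_t \). The affine function \( \psi_t (s) \define \ip{g_t}{q_t - s} \) satisfies
\[
\psi_t (s^*) \leq 0 \quad \text{and} \quad \psi_t (p_t) = \dist (p_t, S_{t+1}) .
\]

Given the whole sequence, draw sets \( S'_{t+1} \), independently for different \( t \), from the conditional law of \( S_{t+1} \) given \( S_1, \ldots, S_t \). Define \( \psi'_t \) from \( p_t \) and \( S'_{t+1} \) in the same way. Given \( S_1, \ldots, S_t \), the point \( s^* \) is independent of \( \psi'_t \) and has mean \( p_t \). Therefore
\begin{equation}
\label{eq:ghost}
\EE \dist (p_t, S_{t+1}) = \EE \psi'_t (p_t) = \EE \psi'_t (s^*) .
\end{equation}

We have \( \psi'_t (s^*) \leq \diam S \). Moreover \( \diam S \leq 2A \), because \( d_\alpha (S) = 0 \) for \( \alpha > A \). Let \( \mathcal{A} \) consist of the numbers \( 8\gamma, 16\gamma, 32\gamma, \ldots \) that are smaller than \( \diam S \). Let \( Z_\alpha \) be the number of \( t \) with \( \psi'_t (s^*) > \alpha \). Then
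\begin{equation}
\label{eq:layers}
\sum_{t=1}^m \psi'_t (s^*) \leq 8 m \gamma + \sum_{\alpha \in \mathcal{A}} \alpha Z_\alpha .
\end{equation}

Fix \( \alpha \in \mathcal{A} \), and take the family \( \mathcal{E} \) of Lemma \ref{lemma:predictors} for \( S \), the scale \( \alpha/8 \), and \( T = 2m \). In round \( t \), present the vectors of \( \psi_t \) and \( \psi'_t \) to the predictors, in an order decided by a fresh fair coin. Each predictor thereby estimates the values of both affine functions. If exactly one estimate exceeds \( \alpha/2 \), we say that the predictor \emph{bets} that this function is the primed one.

Condition on \( S_1, \ldots, S_t \) and on all earlier primed sets and coins. Then \( S_{t+1} \) and \( S'_{t+1} \) are independent and identically distributed, so the coin is still fair after the shuffled pair has been seen. Hence a fixed predictor makes at least \( j \) bets and wins the first \( j \) of them with probability at most \( 2^{-j} \).

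For every outcome, some predictor estimates all the values at \( s^* \) to within \( \alpha/4 \). Since \( \psi_t (s^*) \leq 0 \), it wins all its bets, and it bets at least \( Z_\alpha \) times. So \( \PP (Z_\alpha \geq j) \leq \abs{\mathcal{E}} 2^{-j} \), and
\[
\EE Z_\alpha \leq \log_2 \abs{\mathcal{E}} + 2 \leq \frac{8A}{\alpha} \log_2 (10 m R/\gamma) + 2 .
\]
Finally, \( \abs{\mathcal{A}} \leq \log_2 (2R/\gamma) \) and \( \sum_{\alpha \in \mathcal{A}} \alpha \leq 4A \). Combining these bounds with \eqref{eq:ghost} and \eqref{eq:layers} gives \eqref{eq:loss}.
\end{proof}

\subsubsection*{The upper bounds}

\begin{proof}[Proof of Proposition \ref{proposition:algorithm}]
Let \( f^* \) minimize \( \norm{x - \phi f}^2 \) over \( V \), with minimum value \( b^* \). Since \( P_t x = x \), we have \( \norm{x - P_t \phi f} \leq \norm{x - \phi f} \) for all \( f \) and \( t \geq 0 \). In particular, initially \( b \leq b^* \) and \( \Gamma = \norm{(I - P_0) \phi \bar f}^2 \leq R^2 \). It suffices to show that each phase preserves the inequality \( b \leq b^* \) and multiplies \( \Gamma \) by at most \( 3/4 \).

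Consider one phase, and put \( \beta \define b + \Gamma/2 \). The sets \( V_t \) are compact, convex and nested. The optimality condition for \( f^* \) gives
\[
\norm{\phi (f^* - \bar f)}^2 \leq \norm{x - \phi \bar f}^2 - b^* \leq \Gamma .
\]
Since \( u_s \perp \phi \bar f \), it follows that \( \abs{\ip{u_s}{\phi f^*}} \leq \sqrt{\Gamma} \). So \( V_t \) can be empty only if \( b^* > \beta \). In that case the update of \( b \) is valid and halves \( \Gamma \). If \( \rho_t = 0 \), then \( \norm{x - \phi f_t}^2 \leq \beta \), and \( \Gamma \) is at least halved.

It remains to treat a phase that ends in step (b). The vector \( \phi^\dagger u_t \) has norm at most one. It is orthogonal to \( W \), because \( u_t \perp \phi (W) \). For every \( f \in V_{t+1} \), therefore,
\[
\rho_t = \ip{u_t}{\phi f} + \ip{\phi^\dagger u_t}{f_t - f} \leq \sqrt{\Gamma} + \norm{p_t - \Pi f} .
\]
Using the loss of the rule and \( \eta < \sqrt{\Gamma} \), and then \( m \geq 64 \), we obtain
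\begin{equation}
\label{eq:mean-rho}
\bar\rho \define \frac1m \sum_{t=1}^m \rho_t \leq \sqrt{\Gamma} \Big( 1 + \frac{\sqrt{m}}{8} \Big) \leq \frac{\sqrt{\Gamma m}}{4} .
\end{equation}

Let \( e_t \) be the minimum of \( \norm{x - \phi f}^2 - \beta \) over \( \conv \{ f_1, \ldots, f_t \} \), and put \( \sigma_t \define \sum_{s \leq t} \rho_s^{-2} \). We claim that \( e_t \leq 4/\sigma_t \). This holds for \( t = 1 \), since \( e_1 \leq \rho_1^2 \). Let \( t \geq 2 \), let \( f \) attain \( e_{t-1} \), and let \( a \in [0,1] \). The residual of \( (1-a) f + a f_t \) is
\[
\big[ (1-a)(x - \phi f) + a (x - P_t \phi f_t) \big] - a \rho_t u_t .
\]
The bracket lies in \( Y_t \), and \( u_t \perp Y_t \). Convexity of the squared norm thus gives \( e_t \leq (1-a) e_{t-1} + a^2 \rho_t^2 \). Write \( \sigma \define \sigma_{t-1} \) and \( \nu \define \rho_t^{-2} \), and take \( a = 2\nu/(\sigma + 2\nu) \). Then
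\[
e_t \leq \frac{4 (\sigma + 3\nu)}{(\sigma + 2\nu)^2} \leq \frac{4}{\sigma + \nu} ,
\]
which proves the claim.

By Jensen's inequality and \eqref{eq:mean-rho}, \( e_m \leq 4 \bar\rho^2/m \leq \Gamma/4 \). The new point \( \bar f \) therefore has squared residual at most \( b + 3\Gamma/4 \).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:main}{\rm (i)}]
Write \( \kappa = \kappa (\delta) \) and \( L \define \log (R/\delta) \geq 1 \). Put \( \gamma \define \delta \sqrt{\kappa} \) and \( \eta \define \delta/3 \). By \eqref{eq:kappa-bounds}, \( \kappa \leq 2R/\delta \), and so \( \gamma \leq R \). Since \( d_\gamma (V) \leq \kappa \), Theorem \ref{theorem:deflation} gives a subspace \( W \) with \( \dim W \leq C \kappa L^3 \) such that \( \Pi V \) satisfies the hypothesis of Lemma \ref{lemma:selection} with \( A = C \kappa \gamma L^8 \).

Take \( m \define \lceil C_1 \kappa L^7 \rceil \). If the absolute constant \( C_1 \geq 64 \) is large enough, then
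\[
8 m \gamma + C \kappa \gamma L^8 \log^2 (10 m R/\gamma) \leq \frac{\gamma \, m^{3/2}}{24 \sqrt{\kappa}} = \frac{\eta \, m^{3/2}}{8} .
\]
By Proposition \ref{proposition:algorithm}, Algorithm \ref{algo:main} solves \eqref{eq:ls} to accuracy \( \eta \) with at most \( C \kappa L^8 \) products. This proves the bound on \( \NLS (\delta) \).

We turn to \( N(\delta) \). If \( \norm{x} \leq \epsilon \), then \( (0, 0) \) is a \( \delta \)-solution. Otherwise we maintain numbers \( 0 < \tau_- \leq \tau_+ \) and a vector \( f \) such that
\[
\tau_- \leq C_0 (\phi, x, \epsilon), \qquad c(f) \leq \tau_+, \qquad \norm{x - \phi f} \leq \epsilon + \eta \tau_+ .
\]
These conditions hold for \( \tau_- = (\norm{x} - \epsilon)/R \), \( \tau_+ = (\norm{x} - \epsilon)/\eta \) and \( f = 0 \).

Put \( \tau \define \sqrt{\tau_- \tau_+} \), and run Algorithm \ref{algo:main} on \( x/\tau \), with output \( h \in V \). If \( \norm{x - \tau \phi h} \leq \epsilon + \eta \tau \), replace \( (\tau_+, f) \) by \( (\tau, \tau h) \). If not, then \( C_0 (\phi, x, \epsilon) > \tau \), and we replace \( \tau_- \) by \( \tau \). Each repetition halves \( \log (\tau_+/\tau_-) \), so after at most \( CL \) repetitions we have \( \tau_+ \leq (1 + \eta/R) \tau_- \). Then \( f' \define (\tau_-/\tau_+) f \) satisfies \( c(f') \leq \tau_- \) and
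\[
\norm{x - \phi f'} \leq \epsilon + \eta \tau_+ + R (\tau_+ - \tau_-) \leq \epsilon + 3 \eta \tau_- .
\]
Hence \( (\tau_-, f') \) is a \( \delta \)-solution.
\end{proof}

\subsubsection*{The lower bounds}
We use the bidiagonal chain and the resisting oracle familiar from the Euclidean case \cite{Nem}. There, rotation invariance keeps each new link of the chain orthogonal to all past queries. The following lemma achieves the same with a shattered tree.

\begin{lemma}
\label{lemma:adversary}
Let \( V \) \( \gamma \)-shatter a tree of depth \( m \geq 1 \), and let \( q \geq 1 \) satisfy
\begin{equation}
\label{eq:depth}
2^m \geq 2 \, (2 m Q^4)^q, \quad \text{where } Q \define \lceil 8 q R/\gamma \rceil .
\end{equation}
There is a procedure that receives arbitrary vectors \( z_1, \ldots, z_q \in \R^K \) one at a time, and answers \( z_i \) with a vector \( h_i \), such that:
\begin{enumerate}[label = {\rm (\alph*)}, leftmargin = *]
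\item \( h_i \) is orthogonal to \( z_1, \ldots, z_i \) and to \( h_1, \ldots, h_{i-1} \), and \( \norm{h_i} \leq 4/\gamma \);
\item there is \( f^* \in V \) with \( \ip{h_i}{f^*} = 1 \) for all \( i \).
\end{enumerate}
\end{lemma}

\begin{proof}
Put \( \zeta \define \gamma/(4q) \), and identify each leaf \( \omega \) with its point \( s_\omega \). We maintain a set \( \Omega \) of leaves and an orthonormal system, with span \( Z \), such that every coordinate in this system varies by at most \( \zeta \) over \( \Omega \). Initially \( \Omega \) contains all the leaves and \( Z = \{ 0 \} \).

To \emph{absorb} a vector \( z \notin Z \), add its normalized component orthogonal to \( Z \) to the system. Then shrink \( \Omega \) so that the new coordinate varies by at most \( \zeta \). By the pigeonhole principle, this retains at least a fraction \( 1/Q \) of \( \Omega \). Absorbing a vector of \( Z \) changes nothing.

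\textsf{Round \( i \).} First absorb \( z_i \). Then walk down from the root, always entering a child that holds at least as many leaves of \( \Omega \) as its sibling. The \( m \) abandoned subtrees hold \( \abs{\Omega} - 1 \) leaves of \( \Omega \) in total. So, as long as \( \abs{\Omega} \geq 2 \), some node has children holding subsets \( \Omega^+, \Omega^- \subset \Omega \), each of size at least \( \abs{\Omega}/(2m) \).

Let \( g \) be the test vector at this node. For \( s^\pm \in \Omega^\pm \) we have \( \ip{g}{s^+ - s^-} \geq 2\gamma \). Since \( \dim Z \leq 4q \), we also have \( \norm{P_Z (s^+ - s^-)} \leq 2 \sqrt{q} \, \zeta \leq \gamma \). Hence \( P_{Z^\perp} g \neq 0 \), and the unit vector \( g_i \) along it satisfies \( \ip{g_i}{s^+ - s^-} \geq \gamma \).

Shrink each of \( \Omega^\pm \), retaining at least a fraction \( 1/Q \), so that \( \ip{g_i}{\cdot} \) varies by at most \( \zeta \) on it. Pick \( s_i^\pm \in \Omega^\pm \), and put
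\[
a_i^\pm \define \ip{g_i}{s_i^\pm}, \qquad y_i^\pm \define \Big( 1 - \frac{i}{2q} \Big) a_i^\pm + \frac{a_i^+ + a_i^-}{4q} .
\]
Since \( y_i^+ - y_i^- \geq \gamma/2 \), there is a sign \( \sigma_i \) such that \( y_i \define y_i^{\sigma_i} \) satisfies \( \abs{y_i} \geq \gamma/4 \). Replace \( \Omega \) by \( \Omega^{\sigma_i} \), add \( g_i \) to the system, and absorb \( s_i^+ \) and \( s_i^- \). Answer with \( h_i \define g_i/y_i \).

Each round divides \( \abs{\Omega} \) by at most \( 2 m Q^4 \). By \eqref{eq:depth}, \( \abs{\Omega} \geq 2 \) throughout, and (a) holds by construction.

\textsf{The common solution.} Let \( s^* \) be a leaf that remains after round \( q \). For \( t \in [-1, 1]^q \), the point
\[
f(t) \define \frac{s^*}{2} + \frac{1}{2q} \sum_{j=1}^q \Big( \frac{1 + t_j}{2} s_j^+ + \frac{1 - t_j}{2} s_j^- \Big)
\]
lies in \( V \). The functional \( \ip{g_i}{\cdot} \) vanishes at \( s_j^\pm \) for \( j < i \). At \( s^* \), and at \( s_j^\pm \) for \( j > i \), it is within \( \zeta \) of \( a_i^{\sigma_i} \). Therefore
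\[
\Big\lvert \ip{g_i}{f(t)} - y_i - t_i \, \frac{a_i^+ - a_i^-}{4q} \Big\rvert \leq \zeta \leq \frac{a_i^+ - a_i^-}{4q} .
\]
So \( \ip{g_i}{f(t)} - y_i \) is non-negative on the face \( t_i = 1 \) and non-positive on the face \( t_i = -1 \). By the Poincar\'e--Miranda theorem, these \( q \) continuous functions have a common zero in the cube. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:main}{\rm (ii)}]
Write \( \kappa = \kappa (\delta) \), and put \( q \define \lfloor \kappa/(C_2 \log (R/\delta)) \rfloor \) for a large absolute constant \( C_2 \). It suffices to show that if \( q \geq 2 \), then no method succeeds with \( q - 2 \) products.

Put \( \gamma \define \delta \sqrt{\kappa - 1} \). By the minimality of \( \kappa \), the set \( V \) \( \gamma \)-shatters a tree of depth \( m = \kappa \). Since \( q \leq \kappa \leq 2R/\delta \) and \( \gamma \geq \delta \), we have \( \log (2 m Q^4) \leq C \log (R/\delta) \). For \( C_2 \) large enough, \eqref{eq:depth} therefore holds and \( \kappa - 1 > 64 q \).

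While the method runs, we construct orthonormal vectors \( u_1, \ldots, u_q \in \HH_{2q} \) and vectors \( h_1, \ldots, h_q \). With \( h_0 \define 0 \), the instance will be
\begin{equation}
\label{eq:chain}
x \define \frac{\gamma}{8} u_1, \qquad \phi z \define \frac{\gamma}{8} \sum_{j=1}^q \ip{h_j - h_{j-1}}{z} \, u_j, \qquad \epsilon \define 0 .
\end{equation}
Choose \( u_1 \) arbitrarily, and obtain \( h_1 \) from Lemma \ref{lemma:adversary} with \( z_1 = 0 \). At the \( i \)-th query, put \( z_{i+1} \define z \) if the method asks for \( \phi z \), and \( z_{i+1} \define 0 \) if it asks for \( \phi^\dagger y \). Obtain \( h_{i+1} \) from the lemma. Choose a unit vector \( u_{i+1} \) orthogonal to \( u_1, \ldots, u_i \) and to all vectors \( y \) queried so far.

Answer the query using only the terms \( j \leq i+1 \) of \eqref{eq:chain}. This answer is exact. Indeed, for \( j \geq i+2 \), both \( h_j \) and \( h_{j-1} \) are orthogonal to a queried \( z \), and \( u_j \) is orthogonal to a queried \( y \). When the method outputs \( f \), put \( z_q \define f \) and complete the construction in the same way.

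By Lemma \ref{lemma:adversary}(a), \( \norm{\phi} \leq \frac{\gamma}{8} \cdot 2 \cdot \frac{4}{\gamma} = 1 \). By (b), \( \phi f^* = x \). Since \( h_q \perp f \), the sum in \eqref{eq:chain} telescopes to give
\[
\ip{u_1 + \cdots + u_q}{x - \phi f} = \frac{\gamma}{8} \big( 1 - \ip{h_q}{f} \big) = \frac{\gamma}{8} .
\]
Hence \( \norm{x - \phi f} \geq \gamma/(8 \sqrt{q}) > \delta \), which proves the last assertion of (ii).

In this instance \( C_0 (\phi, x, 0) \leq 1 \), and the minimum in \eqref{eq:ls} is zero. A \( \delta \)-solution, or a solution of \eqref{eq:ls}, would thus have residual at most \( \delta \). The bounds on \( N(\delta) \) and \( \NLS (\delta) \) follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proposition:paths}]
The atoms have norm one. They \( m^{-1/2} \)-shatter the tree with \( g_v = e_v \) and \( \theta_v = 0 \). So \( d_{\sqrt{k}/m} (V) \geq m > k \) for all \( k < m \), and with \eqref{eq:kappa-bounds} we get \( \kappa (1/m) = m \).

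Let \( P \) be an orthogonal projection of rank \( j \geq 1 \). Give the node \( v \) the weight \( \norm{P e_v}^2 \), so that the weights sum to \( j \). Call \( v \) \emph{heavy} if the subtree rooted at \( v \) has weight at least \( 1/j \). There are at most \( j^2 \) heavy nodes at each level, and the heavy nodes on any path form a non-empty initial segment.

Split \( s_\omega \) into its parts on the heavy nodes and on the other nodes. The first part has norm at most one and takes at most \( 2 m j^2 \) values. By the Cauchy--Schwarz inequality, the projection of the second part has norm at most \( j^{-1/2} \). Therefore
\[
w (PV) \leq \sqrt{2 \log (4 m j^2)} + 1 .
\]

Suppose that \( V \) \( \gamma \)-shatters \( k \) fixed test vectors, and let \( P \) project onto their span. Lemma \ref{lemma:elementary}, applied to \( PV \), gives \( k \gamma \leq C \sqrt{\log (mk)} \). For \( \gamma = \sqrt{k}/m \), this fails once \( k \geq C m^{2/3} \log^{1/3} m \).
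\end{proof}

\section{Conclusion}
For every gauge cost, a single geometric quantity determines, up to logarithms, the number of products that a deterministic method needs for an error constrained LIP with a map of bounded operator norm. The same quantity governs least squares on the unit sublevel set, with or without noise. The upper and lower bounds meet because the excess shattering of a convex set at coarse scales is confined to one small subspace.

Three questions are left open. We do not know the corresponding quantity for randomized methods. We do not know for which costs the selection rule can be evaluated in polynomial time. Finally, our results do not cover the larger class of maps that are bounded only on \( V \), such as dictionaries with unit columns.

\begin{thebibliography}{99}

\bibitem{AGM} S. Artstein-Avidan, A. Giannopoulos and V. D. Milman. \emph{Asymptotic Geometric Analysis, Part I}. American Mathematical Society, 2015.

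\bibitem{BPS} S. Ben-David, D. P\'al and S. Shalev-Shwartz. Agnostic online learning. In \emph{Conference on Learning Theory}, 2009.

\bibitem{BGMM} B. Bullins, C. Guzm\'an, D. Mart\'inez-Rubio and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky. The convex geometry of linear inverse problems. \emph{Foundations of Computational Mathematics}, 12:805--849, 2012.

\bibitem{KOS} I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

\bibitem{KS} G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

\bibitem{Lan} G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Mathematical Programming}, 149:1--45, 2015.

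\bibitem{LNN} C. Lemar\'echal, A. Nemirovskii and Yu. Nesterov. New variants of bundle methods. \emph{Mathematical Programming}, 69:111--147, 1995.

\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem{Log} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

\bibitem{MBGM} D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an and M. Molina. Near-optimal acceleration for smooth \( \ell_p/\ell_q \) nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

\bibitem{MP} V. D. Milman and G. Pisier. Gaussian processes and mixed volumes. \emph{Annals of Probability}, 15:292--304, 1987.

\bibitem{Nem} A. S. Nemirovsky. Information-based complexity of linear operator equations. \emph{Journal of Complexity}, 8:153--175, 1992.

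\bibitem{Nes} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{RST} A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields}, 161:111--153, 2015.

\bibitem{Sch} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.

\bibitem{SC} M. R. Sheriff and D. Chatterjee. Novel min-max reformulations of linear inverse problems. arXiv:2007.02448, 2020.

\bibitem{SRM} M. R. Sheriff, F. F. Redel and P. Mohajerin Esfahani. Fast algorithm for constrained linear inverse problems. arXiv:2212.01068, 2022.

\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{WF} W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

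\end{thebibliography}

\end{document}
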